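# ON REPLACING BOTH PROJECTIONS OF THE EXTRAGRADIENT METHOD BY RESOLVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the extragradient method for a solvable inclusion $0\in F(x)+B(x)$ in Hilbert space, where $F$ is monotone and Lipschitz continuous and both projections are replaced by resolvents of a maximal monotone operator $B$. Let the two step sizes be $\alpha_k$ and $\gamma\alpha_k$, with $\{\alpha_k\}$ non-increasing. The method converges weakly to a solution of every such problem if and only if $\gamma=1$, $\sum\alpha_k^2=\infty$ and $\sum\alpha_k^4<\infty$. For $\gamma=1$ and the best constant step size, the worst-case residual after $N$ iterations has exact order $N^{-1/4}$. If $B$ is strongly monotone, the linear rate is governed by the power $4/3$ of the condition number. Small constant step sizes and the rate $N^{-1/2}$ are recovered when $B$ is angle-bounded. For matrices, this condition is also necessary once $B$ is replaced by $B\times B$.

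**Key words** monotone inclusion, splitting method, extragradient method, angle-bounded operator, weak convergence.

**AMS(2020) subject classifications** 47H05, 65K15, 90C33

## 1 Introduction

Let $H$ be a real Hilbert space, let $F:H\to H$ be monotone and Lipschitz continuous with constant $l$, and let $B$ be maximal monotone in $H$. This paper is concerned with the inclusion

$$0\in T(x):=F(x)+B(x),\tag{1}$$

which is always assumed to have a solution.

If $B$ is the normal cone operator of a closed convex set $C$, projection type methods first compute $y=P_C(x-\alpha F(x))$. They then apply one of two correctors,

$$x^+=x-\gamma\,(x-y-\alpha F(x)+\alpha F(y))\qquad\text{or}\qquad x^+=P_C(x-\gamma\alpha F(y)).\tag{2}$$

The two admit the same adaptive choice of $\gamma$ and the same descent estimate [11,12,3]. For $\gamma=1$ they are the methods of Tseng [14] and Korpelevich [6]. Dong [5] showed that the first corrector still converges when $P_C$ is replaced by the resolvent of an arbitrary $B$. He also observed that the usual projection inequality is false for resolvents, so that this extension is not automatic.

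The question of this paper is whether the second corrector survives the same replacement. With constant step sizes it does not, however small they are. For a constant $\gamma>0$ and non-increasing step sizes $\alpha_k$, we prove that it converges weakly to a solution of every problem (1) exactly when

$$\gamma=1,\qquad \sum_k\alpha_k^2=\infty,\qquad \sum_k\alpha_k^4<\infty.\tag{3}$$

For $\alpha_k=(k+1)^{-p}$ this is the range $1/4<p\le1/2$. We then determine the loss of speed with constant step sizes, and identify a class of operators $B$ for which the classical order of convergence is kept.

The closest earlier results keep a form of the projection inequality as an assumption. Monteiro and Svaiter [8] treat subdifferentials. Tran-Dinh [13] treats 3-cyclically monotone $B$, which is the widest class for which we know a convergence theorem. He also extends to that class the last-iterate rate $O(N^{-1/2})$ of Cai, Oikonomou and Zheng [4]. Theorem 2.1 below needs no such assumption. Theorem 2.3 extends the rate to all angle-bounded operators, with a step size restriction of optimal order.

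Some of our tools are known. The condition $\sum\alpha_k^2=\infty$, and its use together with a decreasing residual, come from the work of Brézis and Lions [2] on the case $F=0$. The extragradient step is viewed as an inexact proximal step, as in [9,8]. Pairs of plane rotations were used as test problems for reflected splitting methods in [10].

The main difficulty is the necessity of the last condition in (3). An iteration differs from a proximal step by at most $\alpha_k^3l^2$ times the residual, but these errors may oscillate and cancel. We use a second-order cone to turn their norms into a drift along the solution set. The resulting example is infinite-dimensional.

NOTATION. $N_C$ and $P_C$ denote the normal cone operator of $C$ and the projection onto $C$. The point $x^*$ is any solution of (1). The space $\mathbb C^n$ is regarded as a real Hilbert space, so that skew-Hermitian matrices are monotone. We write $h_k=\alpha_kl$, or $h=\alpha l$ for a constant step size.

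## 2 The method and its convergence

We first state the method and settle its convergence for arbitrary $B$. Constant step sizes are treated afterwards.

**Algorithm 1**

Step 0. Choose $\gamma>0$, positive numbers $\alpha_0,\alpha_1,\dots$ and $x^0\in H$. Set $k:=0$.

Step 1. Compute $y^k=(I+\alpha_kB)^{-1}(x^k-\alpha_kF(x^k))$.

Step 2. Compute $x^{k+1}=(I+\gamma\alpha_kB)^{-1}(x^k-\gamma\alpha_kF(y^k))$. Increase $k$ by one and return to Step 1.

For $\gamma=1$, progress is measured by the computable residual

$$v^{k+1}=\alpha_k^{-1}(x^k-x^{k+1})-F(y^k)+F(x^{k+1})\in T(x^{k+1}).\tag{4}$$

The adaptive choice of $\gamma$ from [5] is discussed in Example 1.

**Theorem 2.1** The following hold for Algorithm 1.

(a) Under (3), $\{x^k\}$ converges weakly to a solution of (1). Moreover, whenever $\gamma=1$ and $h_k\le1/4$ for all $k<N$,

$$\|v^N\|^2\sum_{k<N}\alpha_k^2\le3\exp\Big(5\sum_{k<N}h_k^4\Big)\|x^0-x^*\|^2.\tag{5}$$

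(b) Suppose that $\{\alpha_k\}$ is non-increasing and (3) fails. Then for every $l>0$ there are a solvable problem (1) in a separable Hilbert space and a starting point such that $\{x^k\}$ does not converge weakly to a solution. If $\sum\alpha_k^2=\infty$, the sequence can be made unbounded. In these problems $F$ is linear and skew, and $B$ is a bounded monotone linear operator plus a normal cone operator.

**Proof.** *Part (a).* Let $\gamma=1$ and $h_k\le1/4$. Write $x,y,z,v,v^+,\alpha,h$ for $x^k,y^k,x^{k+1},v^k,v^{k+1},\alpha_k,h_k$, and put $\eta=F(y)-F(z)$. The resolvent is nonexpansive, so $\|z-y\|\le h\|x-y\|$. Hence

$$x-z=\alpha(v^++\eta),\qquad \alpha\|\eta\|\le h^2\|x-y\|,\qquad \|x-y\|\le\frac{\|x-z\|}{1-h}.\tag{6}$$

In particular $\alpha\|v^+\|\le\frac{13}{12}\|x-z\|$. Since $\langle v^+,z-x^*\rangle\ge0$,

$$\begin{aligned}\|x-x^*\|^2&\ge\|z-x^*\|^2+\|x-z\|^2-\tfrac83h^2\|x-z\|\,\|z-x^*\|\\&\ge(1-\tfrac{32}9h^4)\|z-x^*\|^2+\tfrac12\|x-z\|^2.\end{aligned}$$

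As $1-\frac{32}9h^4\ge e^{-4h^4}$, this gives

$$\|z-x^*\|^2+\tfrac13\alpha^2\|v^+\|^2\le e^{4h^4}\|x-x^*\|^2.\tag{7}$$

Now let $k\ge1$. Monotonicity of $T$ and (6) give

$$\begin{aligned}0\le\tfrac2\alpha\langle v-v^+,x-z\rangle&=\|v\|^2-\|v^+\|^2-\|v-v^+\|^2+2\langle v-v^+,\eta\rangle\\&\le\|v\|^2-\|v^+\|^2+\|\eta\|^2.\end{aligned}\tag{8}$$

From $x=(I+\alpha B)^{-1}(x+\alpha v-\alpha F(x))$ we get $\|x-y\|\le\alpha\|v\|$. Thus $\|\eta\|\le h^2\|v\|$, and (8) yields $\|v^+\|^2\le e^{h^4}\|v\|^2$.

Put $E=\sum_{k<N}h_k^4$. We have shown that $\|v^N\|^2\le e^E\|v^{k+1}\|^2$ for $k<N$. Iterating (7) gives $\sum_{k<N}\alpha_k^2\|v^{k+1}\|^2\le3e^{4E}\|x^0-x^*\|^2$. This proves (5).

Under (3), we have $h_k\le1/4$ after finitely many iterations, and we restart the count there. By (7), $\|x^k-x^*\|$ converges for every solution $x^*$. By (5), $v^k\to0$. Since $T$ is maximal monotone, every weak cluster point is a solution. Opial's lemma gives weak convergence.

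*Part (b).* The data $(F,B,c\alpha_k)$ and $(cF,cB,\alpha_k)$ produce the same iterates for every $c>0$. So it suffices to treat small $\alpha_0$, using operators $F$ whose norms are bounded in terms of $\gamma$ alone.

First take $H=\mathbb C$, $B(x)=ibx$ and $F(x)=i(\tau-b)x$, with real $b$ and $\tau\ne0$. The only solution is $0$. An iteration with step size $\alpha$ multiplies $x$ by

$$\lambda=1-i\gamma\alpha\tau\,\frac{1+i\alpha(2b-\tau)}{(1+i\alpha b)(1+i\gamma\alpha b)}.\tag{9}$$

If $\sum\alpha_k^2<\infty$, take $b=\tau=1$. Then $|\lambda|^{-2}=1+\gamma^2\alpha^2$, so $|x^k|$ has a positive limit when $x^0\neq0$.

If $\sum\alpha_k^2=\infty$ and $\gamma\ne1$, expand (9) to obtain

$$|\lambda|^2=1+\gamma\alpha^2\tau\,[2(1-\gamma)b-(2-\gamma)\tau]+O(\alpha^3).$$

Take $\tau=1$ and choose $b$ so that the bracket equals $1$. For small $\alpha_0$ and $x^0\ne0$ we get $|x^k|\to\infty$.

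There remains the case $\gamma=1$, $\sum\alpha_k^4=\infty$. Assume $\alpha_0\le1/10$. The construction has four stages.

(i) *A proximal sequence with a long path.* Put $\theta_k=\alpha_0^2+\dots+\alpha_k^2$. For $j\ge0$ define

$$I_j=\{k:4^j\le\theta_k<4^{j+1}\},\qquad \beta_j=\min_{k\in I_j}\alpha_k,\qquad c_j=2^{-j}\sum_{k\in I_j}\alpha_k^3.$$

We have $2\cdot4^j\le\sum_{I_j}\alpha_k^2\le4^{j+1}$. Since the step sizes are non-increasing,

$$c_j^2\ge4^{j+1}\beta_j^2\ge\tfrac14\sum_{k\in I_{j+1}}\alpha_k^4.$$

Fix $n$, and put $N=1+\max I_n$ and $\Sigma=(\sum_{k<N}\alpha_k^4)^{1/2}$. Then $\Sigma\to\infty$ as $n\to\infty$, and we assume $\Sigma\ge1$. The indices preceding $I_1$ contribute at most $0.04$ to $\Sigma^2$. Hence $c=(c_0,\dots,c_n)$ satisfies $\|c\|\ge\Sigma/3$.

On $U=\mathbb C^{n+1}$ let $A=\operatorname{diag}(i2^{-j})_{j=0}^n$. Define $\tilde u^0=c/\|c\|$ and $\tilde u^{k+1}=(I+\alpha_kA)^{-1}\tilde u^k$. For $k\in I_j$, $j\le n$, the $j$th coordinate satisfies

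$$|\tilde u^{k+1}_j|\ge\exp(-\tfrac124^{-j}\theta_k)\,\tilde u_j^0\ge e^{-2}\tilde u^0_j.$$

As $\tilde u^k-\tilde u^{k+1}=\alpha_kA\tilde u^{k+1}$, it follows that

$$\sum_{k<N}\alpha_k^2\|\tilde u^{k+1}-\tilde u^k\|\ge e^{-2}\sum_{j\le n}c_j\tilde u_j^0=e^{-2}\|c\|\ge\frac\Sigma{25}.\tag{10}$$

(ii) *The problem.* Its variables are $\xi=(u,t)$ and $\zeta=(w,s)$, both in $U\times\mathbb R$. Put

$$\varepsilon=\Sigma^{-1/2},\qquad D(u,t)=(\varepsilon u,t),\qquad \hat A(u,t)=(Au,0),\qquad C=\{(w,s):\|w\|\le s\}.$$

Define

$$F(\xi,\zeta)=(-D\zeta,D\xi),\qquad T(\xi,\zeta)=\{\hat A\xi\}\times(\zeta+N_C(\zeta)),\qquad B=T-F.$$

Then $F$ is skew with norm $1$, $B$ has the form stated in the theorem, and $0\in T(0)$. Start from the unit vector given by $\xi^0=(\tilde u^0,0)$ and $\zeta^0=0$.

Steps 1 and 2 are equivalent to

$$x^k+\alpha_kF(y^k-x^k)\in(I+\alpha_kT)(y^k),\qquad x^k+\alpha_kF(x^{k+1}-y^k)\in(I+\alpha_kT)(x^{k+1}).$$

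Mark the components of $y^k$ by bars. These relations then read

$$\begin{aligned}(I+\alpha_k\hat A)\bar\xi^k&=\xi^k+\alpha_kD(\zeta^k-\bar\zeta^k),\\ (I+\alpha_k\hat A)\xi^{k+1}&=\xi^k+\alpha_kD(\bar\zeta^k-\zeta^{k+1}),\\ (1+\alpha_k)\bar\zeta^k&=P_C\big(\zeta^k+\alpha_kD(\bar\xi^k-\xi^k)\big),\\ (1+\alpha_k)\zeta^{k+1}&=P_C\big(\zeta^k+\alpha_kD(\xi^{k+1}-\bar\xi^k)\big).\end{aligned}\tag{11}$$

(iii) *The drift of $t$.* Put

$$a_k=\|\zeta^k\|,\qquad \bar a_k=\|\bar\zeta^k\|,\qquad S=\sum_{k<N}\alpha_ka_{k+1},\qquad \bar S=\sum_{k<N}\alpha_k\bar a_k.$$

Note that $\sum_{k<N}\alpha_ka_k\le S$, because $a_0=0$ and the step sizes are non-increasing. The first two equations of (11) give

$$\|\xi^{k+1}-\bar\xi^k\|\le\alpha_k(2\bar a_k+a_k+a_{k+1}),\qquad|\bar t^k-t^k|\le\alpha_k(a_k+\bar a_k).$$

The fourth equation therefore gives

$$(1+\alpha_k)a_{k+1}\le a_k+\alpha_k^2(2\bar a_k+a_k+a_{k+1}).$$

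Summing over $k<N$ yields $S\le(2\bar S+2S)/10$, that is, $S\le\bar S/4$.

By the second equation, $t^{k+1}-t^k=\alpha_k(\bar s^k-s^{k+1})$. Also $\bar s^k\ge\bar a_k/\sqrt2$, since $\bar\zeta^k\in C$. Thus

$$t^N\ge\bar S/\sqrt2-S\ge0.45\,\bar S.\tag{12}$$

It remains to bound $\bar S$ from below. For every $w\in U$ we have $\|P_C(w,0)\|=\|w\|/\sqrt2$. The argument of $P_C$ in the third equation of (11) equals

$$\big(\varepsilon\alpha_k(u^{k+1}-u^k),0\big)+\zeta^k+\alpha_k\big(\varepsilon(\bar u^k-u^{k+1}),\,\bar t^k-t^k\big).$$

Since $P_C$ is nonexpansive,

$$\frac{\varepsilon\alpha_k}{\sqrt2}\|u^{k+1}-u^k\|\le(1+\alpha_k)\bar a_k+a_k+\alpha_k^2(3\bar a_k+2a_k+a_{k+1}).$$

Multiply by $\alpha_k$ and sum. The right side becomes at most $1.39\,\bar S$, so

$$\varepsilon\sum_{k<N}\alpha_k^2\|u^{k+1}-u^k\|\le2\bar S.\tag{13}$$

Next we compare $u^k$ with $\tilde u^k$. By (11), $u^{k+1}=(I+\alpha_kA)^{-1}(u^k+p^k)$, where

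$$p^k=\varepsilon\alpha_k(\bar w^k-w^{k+1}),\qquad \Pi:=\sum_{k<N}\|p^k\|\le\tfrac54\varepsilon\bar S.$$

Let $\delta^k=u^k-\tilde u^k$ and $r^k=\delta^{k+1}-\delta^k-p^k=-\alpha_kA\delta^{k+1}$. Since $A$ is skew,

$$\|\delta^{k+1}\|^2+\|r^k\|^2=\|\delta^k+p^k\|^2.$$

Hence the quantity $(\|\delta^k\|^2+\sum_{j<k}\|r^j\|^2)^{1/2}$ starts at zero and increases by at most $\|p^k\|$ in iteration $k$. It follows that $(\sum_{k<N}\|r^k\|^2)^{1/2}\le\Pi$, and so $(\sum_{k<N}\|\delta^{k+1}-\delta^k\|^2)^{1/2}\le2\Pi$. By (10) and the Cauchy–Schwarz inequality,

$$\sum_{k<N}\alpha_k^2\|u^{k+1}-u^k\|\ge\frac\Sigma{25}-\frac52\varepsilon\bar S\,\Sigma.$$

Insert this in (13) and use $\varepsilon^2\Sigma=1$. We obtain $\frac92\bar S\ge\sqrt\Sigma/25$, and (12) gives

$$\|x^N\|\ge t^N\ge\sqrt\Sigma/250.$$

(iv) *Assembly.* For each $m\ge1$ choose a problem as above, with unit starting point, in which some iterate has norm at least $4^m$. The iteration is positively homogeneous. After the starting point is multiplied by $2^{-m}$, that iterate has norm at least $2^m$.

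Now take the Hilbert direct sum of these problems. Their linear parts are uniformly bounded, so $F$ and $B$ have the required form, and $0$ is a solution. Algorithm 1 acts on each summand separately. From the sum of the scaled starting points it produces an unbounded sequence. ∎

The next theorem measures what can be achieved with a constant step size. For $\mu\ge0$, let $q(\alpha,l,\mu)$ be the supremum of $\limsup_k\|x^k-x^*\|^{1/k}$ over all starting points and all problems (1) in which $B-\mu I$ is monotone.

**Theorem 2.2** Let $\gamma=1$ and $\alpha_k\equiv\alpha$. Then the following hold.

(a) As $h\to0$, uniformly for $0\le\alpha\mu\le h^3$,

$$q(\alpha,l,\mu)=1-\alpha\mu+h^4/8+O(h^5).$$

The lower bound is attained by linear problems in $\mathbb R^4$.

(b) For $\mu>0$, as $\kappa=l/\mu\to\infty$,

$$\inf_{\alpha>0}q(\alpha,l,\mu)=1-\big(3\cdot2^{-5/3}+o(1)\big)\kappa^{-4/3}.$$

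The choice $h=(2/\kappa)^{1/3}$ attains this rate.

(c) The choice $h=\frac14N^{-1/4}$ gives $\|v^N\|\le7lN^{-1/4}\|x^0-x^*\|$. Conversely, there is an absolute constant $c_*>0$ such that, for all $\alpha$, $l$ and $N$, some linear problem with a unique solution has $\|v^N\|\ge c_*lN^{-1/4}\|x^0-x^*\|>0$.

**Proof.** Replace $F$ by $\alpha(F(\cdot+x^*)-F(x^*))$ and $B$ by $\alpha(B(\cdot+x^*)+F(x^*))$. With step size $1$, this only translates the iterates. In this normalization $x^*=0$, $F(0)=0$, $0\in B(0)$, $F$ has Lipschitz constant $h$, and $B$ has modulus $m=\alpha\mu$.

With $x,y,z$ as before, put

$$b_y=x-y-F(x)\in B(y),\quad b_z=x-z-F(y)\in B(z),\quad d=F(x)-F(y),\quad e=z-y.\tag{14}$$

Then $b_z-b_y=d-e$, and

$$\|x\|^2-\|z\|^2=\|x-z\|^2+2\langle b_z,z\rangle+2\langle F(y),y\rangle+2\langle F(y),e\rangle.\tag{15}$$

*Part (a).* Monotonicity gives $\langle d-e,e\rangle\ge0$. Hence $\|e\|\le\|d\|$ and $\|2e-d\|\le\|d\|$. Using also $\|F(y)-F(z)\|\le h\|d\|$, we get

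$$\begin{aligned}2\langle F(y),e\rangle&\ge\tfrac12\|F(x)\|^2-\tfrac12\|F(y)\|^2-\tfrac12\|d\|^2-\|F(y)\|\,\|d\|\\&\ge\tfrac12\|F(x)\|^2-\tfrac12\|F(z)\|^2-\tfrac12\|d\|^2-(1+h)\|F(y)\|\,\|d\|.\end{aligned}$$

Here $\|F(y)\|\le h(\|z\|+\|d\|)$ and $\|d\|\le h\|x-z\|/(1-h)$. So (15) shows that $V(x)=\|x\|^2-\frac12\|F(x)\|^2$ satisfies

$$\begin{aligned}V(x)-V(z)&\ge2m\|z\|^2+(1-O(h^2))\|x-z\|^2-(1+O(h))h^2\|z\|\,\|x-z\|\\&\ge\big(2m-h^4/4-O(h^5)\big)\|z\|^2.\end{aligned}$$

Since $V(z)=(1+O(h^2))\|z\|^2$ and $m\le h^3$, the upper bound follows.

For the lower bound, let $F$ and $B$ be linear with $\|F\|<1$, and put $R=(I+B)^{-1}$. Then $x-y=RTx$ and $z-y=RF(x-y)$. With $W=R(I+B-F)R$ this gives

$$z=(I-WT)x,\qquad W^{-1}=I+T+F(I+B-F)^{-1}F.\tag{16}$$

For small $r>0$, $0\le m=O(r^3)$ and $c\in\{0,1\}$, consider on $\mathbb C^2$

$$B=\begin{pmatrix}m&r\\-r&m+c+i\end{pmatrix},\qquad F=\begin{pmatrix}-i\omega&-r\\r&0\end{pmatrix},\qquad\omega=\frac{r^2}{1+(1+c)^2}.\tag{17}$$

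Here $B-mI$ is monotone, $F$ is skew with $\|F\|\le r+r^2$, and $T=\operatorname{diag}(m-i\omega,\,m+c+i)$. Moreover,

$$F(I+B-F)^{-1}F=-r^2\operatorname{diag}\big((1+c+i)^{-1},1\big)+O(r^3).$$

Thus the off-diagonal entries of $W^{-1}$ are $O(r^3)$. Its diagonal entries are $1-(1+c)\omega+O(r^3)$ and $1+c+i+O(r^2)$. The two columns of $I-WT$ are therefore

$$\begin{pmatrix}1-(m-i\omega)(1+(1+c)\omega)\\0\end{pmatrix}+O(r^5),\qquad\begin{pmatrix}0\\(1+c+i)^{-1}\end{pmatrix}+O(r^2).$$

Their Gershgorin discs are disjoint for small $r$. The first disc contains an eigenvalue $\lambda$, and

$$|\lambda|=1-m+\omega^2/2+O(r^5).\tag{18}$$

Take $c=0$ and $r=h-h^2$, and start from a corresponding eigenvector. This proves (a).

*Part (b).* Now $m=h/\kappa$. Fix $h_0$ so small that the error terms in (a) and in its example are at most $h^4/16$ for $h\le h_0$.

If $\kappa^{-1/2}\le h\le h_0$, part (a) applies. It gives $q\ge1$ when $h^3\ge16/\kappa$. For the other $h$ in this range it gives

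$$q=1-h/\kappa+h^4/8+O(\kappa^{-5/3}).$$

The main term is minimal at $h^3=2/\kappa$, with the stated value. The remaining step sizes are worse for large $\kappa$, as follows.

- If $h\le\kappa^{-1/2}$, take $F=0$ and $B=mI$. Then $q\ge1-\kappa^{-3/2}$.
- If $h_0\le h\le2$, take (17) with $c=0$ and $r=h_0-h_0^2$. Since $m\le2/\kappa$, we get $q>1$.
- If $h\ge2$, take $F=hI$ and $B=mI$. The multiplier is $1+(m+h)(h-1-m)/(1+m)^2>1$.

*Part (c).* We return to the original scale. The upper bound is a case of (5). For the lower bound let $\|x^0\|=1$. If $h\ge1$, take $B=0$ and $F=lI$. The multiplier is $1-h+h^2\ge1$, so $\|v^N\|\ge l$.

Let $h\le1$. Use (17), divided by $\alpha$, with $m=c=0$ and $r=r_0h$, where $r_0$ is a small absolute constant. Then $|\lambda|\ge1$, and a corresponding eigenvector gives $\|v^N\|\ge\omega/\alpha=r_0^2lh/2$. On the other hand, $F=0$ and $B(x)=ix/(\alpha\sqrt N)$ on $\mathbb C$ give $\|v^N\|\ge e^{-1/2}l/(h\sqrt N)$. The larger of these two bounds is at least their geometric mean, which is a constant times $lN^{-1/4}$. ∎

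Finally we ask which operators $B$ allow a fixed step size. Following Brézis and Browder [1], $B$ is called *$\sigma$-angle-bounded* if

$$\langle b_3-b_1,x_1-x_2\rangle\le\sigma\langle b_3-b_2,x_3-x_2\rangle\qquad\text{whenever }b_j\in B(x_j).\tag{19}$$

It is called *angle-bounded* if this holds for some $\sigma$. The case $\sigma=1$ is 3-cyclic monotonicity, which for a normal cone operator follows from the projection inequality.

Let $M$ be a monotone matrix with symmetric part $M_s$ and skew part $M_a$, and write $|u|_M^2=\langle Mu,u\rangle$. Suppose that

$$|\langle M_au,u'\rangle|\le\tau|u|_M|u'|_M\qquad\text{for all }u,u'.\tag{20}$$

Then

$$\langle Mu,u'-u\rangle\le(1+\tau)|u|_M|u'|_M-|u|_M^2\le\tfrac14(1+\tau)^2|u'|_M^2,$$

so (19) holds with $\sigma=(1+\tau)^2/4$. Condition (20) holds for some $\tau$ whenever $M_a$ vanishes on $\ker M_s$.

**Theorem 2.3** Let $\gamma=1$ and $\alpha_k\equiv\alpha$. Then the following hold.

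(a) Let $B$ be $\sigma$-angle-bounded with $\sigma\ge1$, and let $\sigma h^2<1$. Then $\{x^k\}$ converges weakly to a solution, $\|v^k\|$ is non-increasing, and

$$\|v^N\|\le\frac{3\|x^0-x^*\|}{\alpha\sqrt{(1-\sigma h^2)N}}.$$

(b) For every sufficiently large $\sigma$, the sequence can be unbounded with $B$ $\sigma$-angle-bounded and $\sigma h^2=26$.

(c) Let $B:\mathbb R^n\to\mathbb R^n$ be monotone and continuously differentiable, and suppose that its Jacobian at some point is not angle-bounded. Then there is an $l$ with the following property. For every sufficiently small $\alpha$ there is an affine monotone $F$ on $\mathbb R^{2n}$, with Lipschitz constant $l$, such that $F+B\times B$ has a unique zero and Algorithm 1 diverges from almost every starting point.

In particular, a monotone matrix $B$ is angle-bounded if and only if there is an $h_*>0$ such that Algorithm 1 converges on every solvable problem $0\in F(x)+(B\times B)(x)$ with $\alpha l<h_*$. We do not claim a converse for arbitrary nonlinear $B$.

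**Proof.** *Part (a).* Use the normalization and the notation (14), and put $p=x-y$. Inequality (19) is equivalent to

$$\Gamma:=\langle b_1,x_1-x_2\rangle+\langle b_2,x_2-x_3\rangle+\langle b_3,x_3-x_1\rangle\ge-(\sigma-1)\langle b_2-b_3,x_2-x_3\rangle.\tag{21}$$

The sum $\Gamma$ is invariant under cyclic permutations, so any of the three pairs may be used on the right.

Apply (21) to $(0,0)$, $(y,b_y)$, $(z,b_z)$. This gives

$$\Gamma=\langle b_z,z\rangle-\langle b_y,e\rangle\ge-(\sigma-1)\langle d-e,e\rangle\ge-\tfrac14(\sigma-1)\|d\|^2.$$

Substitute $F(y)=p-b_y-d$ in the last term of (15), and use $x-z=p-e$ and $\langle F(y),y\rangle\ge0$. We obtain

$$\|x\|^2-\|z\|^2\ge\|p\|^2+\|e\|^2-2\langle d,e\rangle+2\Gamma\ge\|p\|^2-\sigma\|d\|^2\ge(1-\sigma h^2)\|p\|^2.\tag{22}$$

For $k\ge1$, let $\Gamma'$ be the sum in (21) for $(x,v-F(x))$, $(y,p-F(x))$, $(z,v^+-F(z))$. Direct expansion gives

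$$G:=\Gamma'+\langle F(x)-F(z),x-z\rangle=\langle v,p\rangle-\langle p,e\rangle-\langle v^+,x-z\rangle.$$

Put $\Delta=\|v\|^2-\|v^+\|^2+\|\eta\|^2$. Since $x-z=v^++\eta=p-e$, we have

$$2\langle v^+,x-z\rangle=\|v^+\|^2+\|p-e\|^2-\|\eta\|^2.$$

Together with $2\langle v,p\rangle\le\|v\|^2+\|p\|^2$, this yields $2G\le\Delta-\|e\|^2$. On the other hand, (21) for the pair $x,z$, monotonicity of $F$, and (8) give

$$2G\ge-2(\sigma-1)\langle v-v^+,x-z\rangle\ge-(\sigma-1)\Delta.$$

Hence $\sigma\Delta\ge\|e\|^2$. As $\|\eta\|\le h\|e\|$, we conclude that

$$\sigma(\|v\|^2-\|v^+\|^2)\ge(1-\sigma h^2)\|e\|^2\ge0.$$

Finally, $\|v^+\|\le(1+h+h^2)\|p\|\le3\|p\|$. Summing (22) gives the stated rate. Weak convergence follows as in Theorem 2.1.

*Part (b).* In (17) take $c=1$, $r=5/(\sqrt\sigma-1)$ and $m=r^4/100$. Then $\omega=r^2/5$, and (18) gives $|\lambda|=1+r^4/100+O(r^5)>1$. Condition (20) holds for $B$ with $\tau=1+r/\sqrt m=1+10/r$, and $(1+\tau)^2/4=\sigma$. Also $\sigma\|F\|^2\le\sigma(r+r^2)^2$, which tends to $25$ as $\sigma\to\infty$.

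*Part (c).* Let $M=B'(a)$ fail to be angle-bounded. By the remark after (20), there is a unit vector $u\in\mathbb R^n$ with $M_su=0$ and $w:=M_au\ne0$. Note that $w\perp u$.

Identify $\mathbb R^{2n}$ with $\mathbb C^n$ and put $x^*=(a,a)$. The Jacobian of $B\times B$ at $x^*$ is $M$, acting on $\mathbb C^n$. For real $|\varepsilon|\le1$ define

$$L_\varepsilon=-M_a+i\big(I-(1-\varepsilon)uu^T\big),\qquad F(x)=L_\varepsilon(x-x^*)-(B\times B)(x^*).$$

The matrix $L_\varepsilon$ is skew-Hermitian, with norm at most $l:=\|M_a\|+1$. The matrix $T_\varepsilon=M+L_\varepsilon$ multiplies $u$ by $i\varepsilon$ and equals $M_s+iI$ on the invariant subspace $u^\perp$. So for $\varepsilon\ne0$ the zero $x^*$ is isolated. It is then unique, because the solution set is convex.

By (16), the Jacobian of the iteration map at $x^*$ is $I-\alpha W_\varepsilon T_\varepsilon$, where

$$W_\varepsilon^{-1}=I+\alpha T_\varepsilon+\alpha^2L_\varepsilon\big(I+\alpha(M-L_\varepsilon)\big)^{-1}L_\varepsilon.$$

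Since $L_0u=-w$ and $u^TL_0=w^T$,

$$g:=u^TW_0^{-1}u=1-\alpha^2w^T\big(I+\alpha(M-L_0)\big)^{-1}w.$$

As $w^TL_0w=i\|w\|^2$, we get $\operatorname{Im}g=-\alpha^3\|w\|^2+O(\alpha^4)$. This is nonzero for all small $\alpha$. Fix such an $\alpha$ with $h(1+h)<1$.

The kernel of $W_0T_0$ is spanned by $u$, and $u^TW_0^{-1}$ is a left null vector. Their product is $g\neq0$, so the eigenvalue $0$ is algebraically simple. First-order perturbation shows that $I-\alpha W_\varepsilon T_\varepsilon$ has an eigenvalue

$$1-i\alpha\varepsilon/g+O(\varepsilon^2).$$

Since $g$ is not real, its modulus exceeds $1$ for small $\varepsilon$ of the appropriate sign.

Because $h(1+h)<1$, the Jacobian of the iteration map is invertible everywhere. For a continuously differentiable map with this property, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set [7]. By (6), every fixed point of the iteration is a solution, so $x^*$ is the only possible limit. Almost every orbit therefore diverges. ∎

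## 3 Applications

We close with two settings in which a linear term is placed inside the resolvent, so that $B$ need not be a subdifferential.

**Example 1** Consider the convex program

$$\min\{f(x)\mid Ax=c\},$$

where $f$ is proper, closed and convex, and a Karush–Kuhn–Tucker pair exists. Write $A=A_1+A_2$, where $A_1$ is simple enough to be treated implicitly. The optimality conditions take the form (1) with

$$B(x,\nu)=(\partial f(x)+A_1^T\nu)\times\{c-A_1x\},\qquad F(x,\nu)=(A_2^T\nu,\,-A_2x).$$

By Theorem 2.1, Algorithm 1 with $\gamma=1$ and $\alpha_k=(k+1)^{-1/3}$ converges for every such splitting. No knowledge of $\|A_2\|$ is needed.

The adaptive parameters of [5] cannot replace the diminishing step sizes. Take $f=0$, $c=0$ and scalars $A_1=-b$, $A_2=b-\tau$. This is the planar problem of (9). Since $F$ is skew, the step size rule of [5], with growth parameters $\delta_k=0$, keeps its initial value $\alpha$. For parameters $\rho\in(0,1)$ and $\theta\in(0,2)$, the factor prescribed there is

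$$\gamma_k=\frac{\rho\theta\|x^k-y^k\|^2}{\|x^k-y^k-\alpha F(x^k)+\alpha F(y^k)\|^2}=\frac{\rho\theta}{1+\alpha^2(\tau-b)^2}.$$

Insert this value in (9). At $\tau=0$ we have $\lambda=1$, and the imaginary part of the fraction in (9) is a positive multiple of

$$\alpha b\left(1-\rho\theta\,\frac{1+2\alpha^2b^2}{1+\alpha^2b^2}\right).$$

This is nonzero for all but at most one $b>0$. In that case $\partial|\lambda|^2/\partial\tau\ne0$ at $\tau=0$, and a small $\tau$ of the appropriate sign gives $|\lambda|>1$. Thus, for every choice of $\alpha$, $\rho$ and $\theta$, the resolvent form of the second corrector in (2) diverges on some program in one variable. With the same parameters, the first corrector converges by [5].

**Example 2** Consider the variational inequality

$$0\in F(x)+Mx+N_C(x),$$

where $C\subset\mathbb R^n$ is closed and convex and $M$ is a monotone matrix. Take $B=M+N_C$ and $\gamma=1$, so that each step solves a strongly monotone affine variational inequality.

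Suppose that $M$ satisfies (20), as every positive definite matrix does for some $\tau$. Both sides of (19) are additive in the operator, so $B$ is angle-bounded with $\sigma=\max\{1,(1+\tau)^2/4\}$. Theorem 2.3 gives convergence, with residual $O(N^{-1/2})$, whenever

$$\alpha l<\min\{1,\,2/(1+\tau)\}.$$

This includes every plane rotation $M$ through an angle below $\pi/2$, whereas such a rotation is 3-cyclically monotone only up to the angle $\pi/3$.

If $M$ is merely monotone, the step sizes (3) still give convergence. The problems constructed in Theorem 2.1(b) have this same form, with $M$ a bounded operator on a Hilbert space. So, for non-increasing step sizes, (3) cannot be weakened even for linear complementarity problems over convex cones in Hilbert space.

## References

1 Brézis H and Browder F E. Nonlinear integral equations and systems of Hammerstein type. Adv. Math., 1975, 18: 115-147

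2 Brézis H and Lions P L. Produits infinis de résolvantes. Israel J. Math., 1978, 29: 329-345

3 Cai X J, Gu G Y and He B S. On the O(1/t) convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. Comput. Optim. Appl., 2014, 57: 339-363

4 Cai Y, Oikonomou A and Zheng W. Finite-time last-iterate convergence for learning in multi-player games. Advances in Neural Information Processing Systems 35, 2022

5 Dong Y D. A splitting method for two nonlinear operators. Zhengzhou University, received 2006

6 Korpelevich G M. The extragradient method for finding saddle points and other problems. Ekonom. i Mat. Metody, 1976, 12: 747-756

7 Lee J D, Panageas I, Piliouras G, Simchowitz M, Jordan M I and Recht B. First-order methods almost always avoid strict saddle points. Math. Program., 2019, 176: 311-337

8 Monteiro R D C and Svaiter B F. Complexity of variants of Tseng's modified F-B splitting and Korpelevich's methods for hemivariational inequalities with applications to saddle-point and convex optimization problems. SIAM J. Optim., 2011, 21: 1688-1720

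9 Nemirovski A. Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim., 2004, 15: 229-251

10 Shehu Y. The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373, 2026

11 Solodov M and Tseng P. Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim., 1996, 34: 1814-1830

12 Sun D F. A class of iterative methods for solving nonlinear projection equations. J. Optim. Theory Appl., 1996, 91: 123-140

13 Tran-Dinh Q. Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments. arXiv:2303.17192, 2023

14 Tseng P. A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim., 2000, 38: 431-446
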